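# Sharp value inequalities for Z-transformations and the least variable lifetime on a cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** The game associated with a **Z**-transformation $L$ on a self-dual cone has positive value exactly when $L$ is positive stable. This paper studies the size of that value. On a symmetric cone of rank $r$, whatever its dimension, we show that $s\mapsto v(L+sI)^{1/(2r-1)^2}$ is concave on the interval where the value is positive. If that interval contains $(0,\infty)$, these values determine the peak of the corresponding impulse response up to the factor $\exp(1)\,r$. Both constants are asymptotically optimal as $r\to\infty$ for cones with a bounded number of irreducible factors. Over self-dual cones of dimension $N$, with a separate normalizing point for each player, the worst concavity exponent is $(1+o(1))N^2$. As consequences, the infimum of the squared coefficient of variation of matrix-exponential densities of order $N$ is $(1+o(1))/N^2$, and the supremum of the first-tick accuracy of $d$-level Markovian quantum clocks is $(4+o(1))d^2$.

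*MSC:* 91A05, 15B48, 17C20, 60E15

*Keywords:* Self-dual cone, Euclidean Jordan algebra, Value, **Z**-transformation, Kreiss matrix theorem, Matrix-exponential distribution

## 1. Introduction

Our subject is the quantitative information that the value of a linear game carries about a dynamical system. Let $K$ be a self-dual cone in a finite dimensional real inner product space $V$. For a point $a$ in its interior, put $\Delta(a)=\{x\in K:\langle x,a\rangle=1\}$. Given interior points $a,b$ and a linear transformation $L$, define

$$v(L;a,b):=\max_{x\in\Delta(a)}\ \min_{y\in\Delta(b)}\ \langle L(x),y\rangle .$$

The case $a=b$ is the game of Gowda and Ravindran [10]. Extending a theorem of Raghavan [16], they showed that a **Z**-transformation has positive value if and only if the system $\frac{dx}{dt}+L(x)=0$ is asymptotically stable, and that the game is then completely mixed. The theorems of Lyapunov and Stein thereby become statements about the sign of a value. Gowda [9] later treated the value zero.

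To go beyond the sign, we shift $L$. If $L+sI$ is a positive stable **Z**-transformation, then

$$\frac1{v(L+sI;a,b)}=\int_0^\infty \exp(-st)\,\langle \exp(-tL)b,a\rangle\,dt. \tag{1}$$

Define the *concavity exponent* $p(K)$ to be the least $p>0$ such that

$$s\longmapsto v(L+sI;a,b)^{1/p}$$

is concave wherever the value is positive, for every **Z**-transformation $L$ on $K$ and all interior $a,b$. After normalization, the integrand in (1) is a probability density, which we call a *lifetime density on $K$*. We will see that $p(K)$ is the supremum of $\mu^2/\sigma^2$ over these densities, where $\mu$ is the mean and $\sigma^2$ the variance. Thus $p(K)$ measures how closely a system preserving $K$ can imitate a pure delay.

This extremal problem has been studied in three settings.

◇ On $R^n_+$, lifetime densities are the phase-type densities of Markov chains. The theorem of Aldous and Shepp [1] says that $p(R^n_+)=n$.

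◇ On positive semidefinite Hermitian matrices of order $d$, lifetime densities include the first-tick densities of quantum clocks, and $\mu^2/\sigma^2$ is called the accuracy. Woods, Silva, Pütz, Stupar and Renner [19] constructed clocks of nearly quadratic accuracy. Yang and Renner [20] proved an upper bound of order $d^2$ by an entropy argument.

◇ If only the dimension $N$ is prescribed, one obtains the matrix-exponential densities of order $N$. Numerical optimization suggests that $\mu^2/\sigma^2$ can grow about quadratically [11]. Battagliola and Peralta gave explicit families that beat the phase-type bound [2], and solved the problem for real spectrum [3].

To our knowledge, the leading constant had not been determined in either of the last two settings. Our main results are as follows.

- If $K$ is symmetric of rank $r$, then $p(K)\le(2r-1)^2$ (Theorem 1). In particular, $p(K)\le 9$ for Lorentz cones of every dimension.
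- If $L$ is a **Z**-transformation on such a cone and $v(L+sI;a,b)>0$ for all $s>0$, then (Theorem 2)
$$\sup_{t\ge0}\,\langle\exp(-tL)b,a\rangle\le \exp(1)\,r\,\sup_{s>0}\frac{s}{v(L+sI;a,b)}.$$
The Kreiss matrix theorem [18] has the same form of constant, but uses the dimension and a half-plane of shifts. Here the rank and real shifts suffice.
- Both bounds are asymptotically attained as $r\to\infty$ when the number of irreducible factors stays bounded (Theorem 5).
- The supremum of $p(K)$ over self-dual cones of dimension $N$ is $(1+o(1))N^2$, and the nearly extremal densities have a unique limiting shape (Theorems 4 and 6). The lower bound here uses $a\ne b$; on symmetric cones one may always take $a=b$.

The rank bound comes from the completely mixed optimal strategy found in [10]. In suitable coordinates, this strategy is proportional to the expected remaining lifetime. It has only $r$ eigenvalues, and each gap between them forces variance.

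Section 2 collects definitions, and Section 3 relates the value to lifetimes. Sections 4 and 5 prove the upper bounds in terms of rank and dimension. Section 6 constructs nearly extremal transformations. Section 7 gives the two applications, and we close with a conjecture.

## 2. Preliminaries

### 2.1. Z-transformations

We write $K^\circ$ for the interior of $K$. A linear transformation is *positive* if it maps $K$ into $K$, and *positive stable* if its eigenvalues have positive real parts. We call $L$ a **Z**-*transformation* if

$$x,y\in K,\quad\langle x,y\rangle=0\quad\Rightarrow\quad\langle L(x),y\rangle\le0 .$$

This holds if and only if $\exp(-tL)$ is positive for all $t\ge0$ [17]. For such an $L$, positive stability is equivalent to the existence of $x\in K$ with $L(x)\in K^\circ$. In that case, $L^{-1}$ and $(L^T)^{-1}$ map $K^\circ$ into $K^\circ$ [10, Theorem 1].

The basic example is the Lyapunov transformation $L_A(X)=AX+XA^*$ on a cone of positive semidefinite matrices.

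### 2.2. Euclidean Jordan algebras

We use the following facts from [8]. A symmetric cone is the cone of squares of a Euclidean Jordan algebra, whose unit and rank we denote by $e$ and $r$. We use the inner product $\operatorname{tr}(x\circ y)$, so that $\langle e,e\rangle=r$. This choice changes neither the positive semigroups nor the positive linear functionals.

Each $h$ has a spectral decomposition $h=\sum_1^r h_ic_i$, with $c_i\in K$ and $\sum c_i=e$. The quadratic representation

$$P_h(z)=2h\circ(h\circ z)-h^2\circ z$$

is self-adjoint and positive, and $P_h(e)=h^2$. For $h\in K^\circ$ it is an automorphism of $K$. Expanding the definition gives

$$P_{ue-h}(z)=u^2z-2u\,h\circ z+P_h(z)\qquad(u\in R). \tag{2}$$

An irreducible symmetric cone of rank $n\ge4$ consists of the positive semidefinite matrices of order $n$ over the reals, the complex numbers or the quaternions.

### 2.3. Lifetime densities

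A *lifetime density on $K$* is a probability density on $[0,\infty)$ of the form

$$f(t)=\langle\exp(-tL)x,y\rangle, \tag{3}$$

where $L$ is a positive stable **Z**-transformation and $x,y\in K$. We write $\tau$ for a random variable with density $f$, and $\mu,\sigma^2$ for its mean and variance. For fixed $L$, the moments of (3) depend continuously on $x,y$. So, in proving inequalities, we may assume that $x,y\in K^\circ$.

A density is *matrix-exponential of order $N$* if it has the form (3) with an arbitrary $N\times N$ matrix $L$ and arbitrary vectors $x,y$. We do not require $N$ to be minimal.

## 3. The value of a shifted transformation; some general results

**Proposition 1.** *Let $L$ be a **Z**-transformation on a self-dual cone $K$, and let $a,b\in K^\circ$. Then $v(L+sI;a,b)>0$ if and only if $L+sI$ is positive stable, and in that case (1) holds. Moreover,*

$$p(K)=\sup\{\mu^2/\sigma^2:\ f\text{ is a lifetime density on }K\}.$$

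**Proof.** The value of $L$ is positive exactly when $L(x)\in K^\circ$ for some $x\in K$, that is, when $L$ is positive stable. In that case put, as in [10, Theorem 6],

$$v=\frac1{\langle L^{-1}b,a\rangle},\qquad \bar x=v\,L^{-1}b,\qquad \bar y=v\,(L^T)^{-1}a .$$

Then $\bar x\in\Delta(a)$, $\bar y\in\Delta(b)$, and $\langle L\bar x,y\rangle=v=\langle Lx,\bar y\rangle$ for all strategies $x,y$. Hence $v$ is the value. Since $L^{-1}=\int_0^\infty\exp(-tL)\,dt$, replacing $L$ by $L+sI$ gives (1).

Write $v(s)$ for the value in (1), and $\mu(s),\sigma(s)^2$ for the mean and variance of the normalized integrand. Then $(\log v)'=\mu$ and $(\log v)''=-\sigma^2$. Therefore

$$(v^{1/p})''=p^{-2}\,v^{1/p}\,(\mu^2-p\sigma^2),$$

which proves the formula for $p(K)$. □

**Lemma 1.** *Suppose that $K$ is symmetric and $x,y\in K^\circ$ in (3). By conjugating $L$ with an automorphism of $K$, and without changing $f$, one can arrange either of the following:*

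(a) *$L^T(e)=y$ and $\operatorname{tr}x=1$;*

(b) *$x=y$.*

**Proof.** For $w\in K^\circ$ and $Q=P_{w^{1/2}}$, the triple $(QLQ^{-1},Qx,Q^{-1}y)$ gives the same $f$. For (a), take $w=(L^T)^{-1}y$. Then $(QLQ^{-1})^Te=Q^{-1}y$ and $\operatorname{tr}Qx=\langle x,w\rangle=\int f=1$. For (b), take $w=P_{x^{-1/2}}\big((P_{x^{1/2}}y)^{1/2}\big)$. Then $P_wx=y$, so $Qx=Q^{-1}y$. □

By (b), on a symmetric cone $p(K)$ is unchanged if we allow only the games of [10], in which $a=b$.

## 4. Value inequalities on symmetric cones

**Theorem 1.** *Every lifetime density on a symmetric cone $K$ of rank $r$ satisfies*

$$\mu\le(2r-1)\,\sigma .$$

*Consequently, $p(K)\le(2r-1)^2$.*

**Proof.** Normalize as in Lemma 1(a), and put

$$x_t=\exp(-tL)x,\qquad E(u)=\exp(-uL^T)y,\qquad h=(L^T)^{-1}e .$$

These elements lie in $K$, and $h\in K^\circ$ is a multiple of the optimal strategy $\bar y$ for $v(L;e,e)$. We have

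$$\langle x_t,E(u)\rangle=f(t+u),\qquad \int_0^\infty E(u)\,du=e,\qquad\int_0^\infty uE(u)\,du=h. \tag{4}$$

Hence

$$G(t):=\langle x_t,e\rangle=\Pr(\tau>t),\qquad H(t):=\langle x_t,h\rangle=\mathbb E(\tau-t)_+ .$$

Write $h=\sum h_ic_i$ with $0<h_1\le\dots\le h_r$. Then $h_1G\le H\le h_rG$. In particular, $h_1\le\mu\le h_r$.

*Step 1: $h_1\le\sigma$.* We have $G>0$, $G'=-f$, $H'=-G$, and $H^2/G\to0$ at infinity. Integration by parts gives

$$h_1^2\le\int_0^\infty\frac{H^2}{G^2}\,f\,dt=-\mu^2+2\int_0^\infty H\,dt=\sigma^2 .$$

*Step 2: a discrete variable with smaller variance.* By (2) and (4),

$$\int_0^\infty u^2E(u)\,du-h^2=\int_0^\infty P_{ue-h}\big(E(u)\big)\,du\in K. \tag{5}$$

Let $Y_t$ take the value $h_i$ with probability $\langle x_t,c_i\rangle$, and the value $0$ with probability $1-G(t)$. Then $\mathbb EY_t=H(t)$. Pairing (5) with $x_t$ gives $\mathbb EY_t^2\le\mathbb E(\tau-t)_+^2$. Since $z\mapsto(z-t)_+$ is $1$-Lipschitz,

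$$\operatorname{Var}Y_t\le\operatorname{Var}(\tau-t)_+\le\sigma^2 .$$

*Step 3: the gaps.* Let $(\alpha,\beta)\subseteq(0,\mu)$ contain no eigenvalue of $h$. Then $(Y_t-\alpha)(Y_t-\beta)\ge0$. Taking expectations, we get

$$\sigma^2\ge\operatorname{Var}Y_t\ge\big(H(t)-\alpha\big)\big(\beta-H(t)\big). \tag{6}$$

The function $H$ decreases continuously from $\mu$ to $0$. Choosing $t$ with $H(t)=(\alpha+\beta)/2$ gives $\beta-\alpha\le2\sigma$.

The eigenvalues of $h$ cut $[h_1,\mu]$ into at most $r-1$ such intervals. With Step 1, this yields $\mu\le\sigma+2(r-1)\sigma$. □

**Remarks.** The expected remaining lifetime also underlies the proof in [1]. Step 1 uses the standard expression of a variance through the mean residual life, and (5) is a form of Kadison's inequality [12].

Suppose that $v=v(L;a,b)>0$. The derivative of the shifted value at $s=0$ is $\langle\bar x,\bar y\rangle$. So Theorem 1 bounds all the shifted games by the solution of one:

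$$v(L+sI;a,b)\le v\left(1+\frac{s\,\langle\bar x,\bar y\rangle}{p\,v}\right)^{p},\qquad s\ge0,\quad p=(2r-1)^2 .$$

**Theorem 2.** *Let $L$ be a **Z**-transformation on a symmetric cone of rank $r$.*

(a) *If $L$ is positive stable, then $rL^{-1}-t\exp(-tL)$ is positive for every $t\ge0$.*

(b) *Suppose that $v(L+sI;a,b)>0$ for all $s>0$, and put*

$$\kappa=\sup_{s>0}\frac s{v(L+sI;a,b)},\qquad M=\sup_{t\ge0}\,\langle\exp(-tL)b,a\rangle .$$

*Then $\kappa\le M\le\exp(1)\,r\,\kappa$.*

**Proof.** (a) By self-duality and continuity, it suffices to show that $tf(t)\le r$ for a density normalized as in Lemma 1(a). Each $x_t$ lies in $K$ and has trace at most one, so $e-x_t\in K$. By (4),

$$tf(t)=\int_0^t\langle x_{t-u},E(u)\rangle\,du\le\int_0^\infty\langle e,E(u)\rangle\,du=\langle e,e\rangle=r .$$

(b) The inequality $\kappa\le M$ follows from (1). For $t>0$, apply (a) to $L+sI$ with $s=1/t$. This gives $\exp(-1)\langle\exp(-tL)b,a\rangle\le rs/v(L+sI;a,b)\le r\kappa$. □

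For a Lyapunov transformation tested on rank-one matrices, (a) is a Nikolskii-type inequality for exponential sums; compare [6].

The same arguments apply in discrete time, and so to Stein transformations $X\mapsto X-AXA^T$.

**Theorem 3.** *Let $\Lambda$ be a positive transformation with spectral radius less than one on a symmetric cone $K$ of rank $r$. Suppose that $x,y\in K$ and that $\Pr(\tau=k)=\langle\Lambda^{k-1}x,y\rangle$, $k\ge1$, is a probability distribution. Then*

$$\mu^2\le r^2(4\sigma^2+1)\qquad\text{and}\qquad k\Pr(\tau=k)\le r\quad(k\ge1).$$

**Proof.** As in Lemma 1(a), we may assume that $e-\Lambda^Te=y$. Put $x_k=\Lambda^kx$, $E_j=(\Lambda^T)^{j-1}y$ and $h=\sum_{j\ge1}jE_j$. Then $\sum E_j=e$ and $\langle x_k,E_j\rangle=\Pr(\tau=k+j)$. Thus (5) and (6) hold with sums in place of integrals.

Now $H(k)$ decreases from $\mu$ to $0$ in steps of length at most one. So it comes within $1/2$ of the midpoint of $(\alpha,\beta)$, and (6) gives $(\beta-\alpha)^2\le4\sigma^2+1$. The eigenvalues of $h$ cut $(0,\mu)$ into at most $r$ intervals, which proves the first inequality. For the second,

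$$k\Pr(\tau=k)=\sum_{j=1}^k\langle x_{k-j},E_j\rangle\le\langle e,e\rangle=r.\qquad\square$$

Both bounds are attained by $\Lambda(X)=AXA^T$, where $A$ is the nilpotent shift of order $r$: one can then have $\tau=r$ with probability one.

## 5. Value inequalities on self-dual cones

On a general cone, the optimal strategy has no spectral decomposition. We count frequencies instead, in the manner of Landau [14]. Below, $|\Omega|$ denotes the Lebesgue measure of a set $\Omega$.

**Lemma 2.** *Let $\tau$ have a matrix-exponential density of order $N$, with mean $\mu$ and variance one. Let $\varphi$ be the characteristic function of $X=\tau-\mu$. Then*

$$\frac N\mu\ge\frac1{2\pi}\int_{\{\varphi\ne0\}}\left(1-\frac1{\mu|\varphi(\omega)|^2}\right)_+d\omega. \tag{7}$$

**Proof.** On complex $L^2(0,\mu)$, consider the operator $W$ with kernel $f(\mu+s-t)$. By (3), its rank is at most $N$. Let $\Pi$ be the orthogonal projection onto its range.

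Put $\phi_\omega(t)=\mu^{-1/2}\exp(-i\omega t)$ on $[0,\mu]$, and extend it by zero. Then $(W\phi_\omega)(s)=\mathbb E\,\phi_\omega(s-X)$. On $[0,\mu]$, the function $\phi_\omega(\cdot-X)$ equals $\exp(i\omega X)\phi_\omega$, except on a set of measure at most $|X|$, where it vanishes. Hence

$$\|W\phi_\omega-\varphi(\omega)\phi_\omega\|\le\mathbb E\sqrt{|X|/\mu}\le\mu^{-1/2}.$$

When $\varphi(\omega)\neq0$, it follows that $\|\Pi\phi_\omega\|^2\ge1-1/(\mu|\varphi(\omega)|^2)$. Plancherel's theorem, applied to an orthonormal basis of the range of $\Pi$, gives $\int\|\Pi\phi_\omega\|^2d\omega\le2\pi N/\mu$. This proves (7). □

For characteristic functions supported in an interval, the next inequality is due to Bohman [5]. We need it with only the measure of the support prescribed. Kolountzakis and Révész [13] made an analogous extension for Turán's problem.

**Lemma 3.** *Let $X$ have mean zero, variance $w^2<\infty$ and characteristic function $\varphi$. Put $\Omega=\{\omega>0:\varphi(\omega)\ne0\}$. Then $|\Omega|\ge\pi/w$. If $w=1$ and $|\Omega|=\pi$, then $X$ has the density*

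$$\varrho(z)=\frac4{\pi^2}\,\frac{\cos^2(\pi z/2)}{(1-z^2)^2}. \tag{8}$$

**Proof.** If $w=0$, then $|\Omega|=\infty$. Otherwise we rescale so that $w=1$.

*Step 1: $(0,\pi/2)\subseteq\Omega$.* We have $\cos z\ge\pi/4-z^2/\pi$ for all real $z$. For $|z|\le\pi$, this is a tangent line inequality for the convex function $\cos\sqrt{\cdot}$ on $[0,\pi^2]$. For $|z|>\pi$, the right side is below $-1$. Thus $\operatorname{Re}\varphi(\omega)\ge\pi/4-\omega^2/\pi>0$ on $(0,\pi/2)$.

*Step 2: all but countably many $\zeta\in(\pi/2,\pi)$ have a positive integer multiple in $\Omega$.* The function $\varphi$ is twice continuously differentiable. By Taylor's formula, $\varphi'$ and $\varphi''$ vanish at every non-isolated zero of $\varphi$. The isolated zeros form a countable set. Therefore, outside a countable set of $\zeta$, failure of the claim implies

$$\mathbb E\exp(ik\zeta X)=\mathbb E\,X^2\exp(ik\zeta X)=0\qquad(k\in\mathbb Z,\ k\ne0).$$

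Put $\ell=\pi/\zeta>1$, and let $\nu$ be the law of $X$. These equations say that $\nu$ and $z^2\nu(dz)$ both project to the uniform probability measure on $R/2\ell\mathbb Z$.

Choose $1<\rho<\ell$, and let $J$ be the set of points at distance at least $\rho$ from $2\ell\mathbb Z$. Then

$$0<\nu(J)=\int_Jz^2\,\nu(dz)\ge\rho^2\nu(J),$$

which is impossible.

*Step 3: counting multiples.* By Step 2,

$$\frac\pi2\le\int_{\pi/2}^{\pi}\sum_{k\ge1}1_\Omega(k\zeta)\,d\zeta=\int_\Omega\Bigg(\sum_{\omega/\pi<k<2\omega/\pi}\frac1k\Bigg)d\omega .$$

The inner sum is $0$ on $(0,\pi/2]$ and $1$ on $(\pi/2,\pi)$. For $\omega\ge\pi$, let $j\ge2$ be the least integer exceeding $\omega/\pi$. The sum is then at most $\frac1j+\dots+\frac1{2j-1}$. This expression decreases with $j$, so it is at most $5/6$. Adding the interval from Step 1, we obtain

$$|\Omega|\ge\pi+\tfrac16\,\big|\Omega\cap[\pi,\infty)\big| .$$

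*Step 4: equality.* Suppose that $|\Omega|=\pi$. As $\Omega$ is open, $\varphi$ vanishes outside $[-\pi,\pi]$. By the theorem of Boas and Kac [4], the density of $X$ is the squared modulus of the unitary Fourier transform of some $g\in L^2(R)$ supported in $[-\pi/2,\pi/2]$.

Since $\mathbb EX^2=1$, we have $g\in H^1_0(-\pi/2,\pi/2)$ and $\|g'\|=\|g\|=1$. This is the equality case of Wirtinger's inequality. Thus $g$ is a unimodular multiple of $\sqrt{2/\pi}\cos\omega$ on its support, which gives (8). □

**Theorem 4.** *Every matrix-exponential density of order $N$ satisfies $\mu\le(\pi N+4)\sigma$. If $\tau_j$ have such densities, of orders $N_j$, and $\mu_j/\sigma_j\to\infty$, then*

$$\liminf_{j\to\infty}\frac{N_j\sigma_j}{\mu_j}\ge1 .$$

*If moreover $N_j\sigma_j/\mu_j\to1$, then $(\tau_j-\mu_j)/\sigma_j$ converges in law to the density (8). In particular, $p(K)\le(1+o(1))N^2$, uniformly over self-dual cones of dimension $N$.*

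**Proof.** Rescale time so that all variances equal one. Since $|\varphi(\omega)|\ge1-\omega^2/2\ge1/2$ on $[-1,1]$, inequality (7) gives $\pi N\ge\mu-4$.

Every subsequence of $\tau_j-\mu_j$ has a further subsequence that converges in law. The limit $X$ has mean zero, by uniform integrability, and variance $w^2\le1$. Along this subsequence, (7), Fatou's lemma and Lemma 3 give

$$\liminf\frac{N_j}{\mu_j}\ge\frac{|\Omega|}{\pi}\ge\frac1w\ge1 .$$

If $N_j/\mu_j\to1$, then $w=1$ and $|\Omega|=\pi$. So every subsequential limit has the density (8). The last assertion follows from Proposition 1. □

## 6. Value computations for Lyapunov transformations

We now show that the leading constants cannot be improved. For a single factor we use damped squares of trigonometric polynomials, as in [2,11], with the cosine window of [5,7]. For several factors, we pass a wave packet from each factor to the next. We write $\hat u(z)=\int u(\xi)\exp(2\pi i\xi z)\,d\xi$.

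**Lemma 4.** *Let $K_r$ be a sequence of symmetric cones of ranks $r\to\infty$. Suppose that among their irreducible factors are $m$ factors of ranks $n_1,\dots,n_m$, where $n_i/r\to\lambda_i>0$ and $\sum\lambda_i=1$. Fix $T\in(\frac12,1)$ and a nonzero, even, nonnegative $u\in C_c^\infty(-\frac12,\frac12)$. Put $g=u^m$.*

*Then, for large $r$, there are positive multiples $f_r$ of lifetime densities on $K_r$ such that:*

(i) *$r^j\int_0^\infty(t-T)^jf_r(t)\,dt\to\int z^j\hat g(z)^2\,dz$ for $j=0,1,2$;*

(ii) *$f_r(T)/r\to\hat g(0)^2$;*

(iii) *$f_r\to0$ uniformly on $[0,T-\delta]$, for each $\delta\in(0,T)$.*

**Proof.** *Step 1: the transformation.* For large $r$, the $m$ factors are matrix cones. Put $k(\theta)=r\hat u(r\theta)$. By Poisson summation,

$$k_i(\theta):=\sum_{j\in\mathbb Z}k(\theta-j\lambda_i)=\frac1{\lambda_i}\sum_{j\in\mathbb Z}u\Big(\frac j{\lambda_ir}\Big)\cos\frac{2\pi j\theta}{\lambda_i}. \tag{9}$$

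For large $r$, the last sum has at most $n_i$ nonzero terms, and its coefficients are nonnegative. Using one $2\times2$ block for each pair $\pm j$, we can write

$$k_i(\theta)=q_i^T\exp(\theta S_i)q_i,$$

with $q_i\in R^{n_i}$ and $S_i$ real and skew-symmetric.

Set

$$\lambda=\min_i\lambda_i,\qquad \eta=\frac{(1-T)\lambda}4,\qquad c=\frac{4m+4}{\lambda},\qquad\gamma=c\log r .$$

Fix a real $\psi\in C_c^\infty(-\eta,\eta)$ with $\int\psi^2=1$. For $i<m$, let

$$B_i=\int\psi(s)\,\exp(sS_{i+1})\,q_{i+1}q_i^T\,\exp\big(-(s+T\lambda_i)S_i\big)\,ds .$$

On the $m$ factors, define

$$L(X)_i=\gamma X_i-S_iX_i-X_iS_i^T-B_{i-1}(\operatorname{Re}X_{i-1})B_{i-1}^T,$$

where the last term is absent for $i=1$. On any remaining factors, let $L$ be the identity. Taking entrywise real parts preserves positive semidefiniteness, so $L$ is a **Z**-transformation. It is positive stable because it is block triangular with positive stable diagonal blocks.

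Let $x=q_1q_1^T$ in the first factor. Let $y=qq^T$ in the $m$th factor, where $q=\exp(T\lambda_mS_m)q_m$. Define

$$f_r(t)=r^{-1}\exp(\gamma T)\,\langle\exp(-tL)x,y\rangle .$$

Repeated variation of constants gives

$$f_r(t)=r^{-1}\exp\big(-\gamma(t-T)\big)\int_{0\le t_1\le\dots\le t_{m-1}\le t}\Phi^2\;dt_1\cdots dt_{m-1}, \tag{10}$$

where

$$\Phi=\int\prod_{i<m}\psi(s_i)\prod_{i\le m}k_i(\theta_i)\;ds_1\cdots ds_{m-1},\qquad \theta_i=t_i-t_{i-1}-T\lambda_i+s_{i-1}-s_i .$$

Here $t_0=s_0=s_m=0$ and $t_m=t$, so $\sum\theta_i=t-T$. For $m=1$, there are no integrals and $\Phi=k_1(t-T)$.

*Step 2: late times.* Below, constants do not depend on $r$. We have $|\Phi|\le Cr^m$. For $j\le2$, the contribution of $t\ge T+\lambda/2$ to (i) is therefore $O(r^{2m+1-c\lambda/2})=O(1/r)$.

*Step 3: the range $0\le t\le T+\lambda/2$.* On the support of the integrand, $-\lambda_i+2\eta\le\theta_i\le2$. Expand each $k_i$ by the first sum in (9), with index $j_i$. Since $\hat u$ decreases rapidly, the terms with $j_i<0$ or $j_i\lambda_i\ge3$ contribute $O(r^{-D})$ for every $D$.

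Finitely many products remain. If some $j_i$ in such a product is positive, then

$$\sum_i(\theta_i-j_i\lambda_i)\le-\lambda/2 .$$

One argument of $k$ is then at most $-\lambda/(2m)$, so this product is also $O(r^{-D})$ for every $D$. We may thus replace every $k_i$ by $k$, with an error of that size.

Put $t=T+z/r$ and $T_i=T(\lambda_1+\dots+\lambda_i)$. Change variables from the $s_i$ to $z_i=r\theta_i$, $i<m$, and write $z_m=z-\sum_{i<m}z_i$. Then

$$\frac\Phi r=\int\prod_{i<m}\psi\Big(t_i-T_i-\frac{z_1+\dots+z_i}r\Big)\prod_{i\le m}\hat u(z_i)\;dz_1\cdots dz_{m-1}+O(r^{-D}).$$

The $m$-fold convolution of $\hat u$ is $\hat g$, and $|z|\le r$ in the present range. Hence

$$\frac\Phi r\to\hat g(z)\prod_{i<m}\psi(t_i-T_i),\qquad\Big|\frac\Phi r\Big|\le C_D(1+|z|)^{-D}\quad\text{for every }D.$$

The intervals $(T_i-\eta,T_i+\eta)$, $i<m$, are disjoint and compactly contained in $(0,T)$. Also $\exp(-\gamma z/r)\to1$ for fixed $z$. By concavity of the logarithm, $\exp(\gamma|z|/r)\le(1+|z|)^c$ for $|z|\le r$. So (10) yields

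$$r^{-1}f_r(T+z/r)\to\hat g(z)^2,\qquad r^{-1}f_r(T+z/r)\le C'_D(1+|z|)^{-D}\quad\text{for every }D.$$

This gives (ii) and (iii). Together with Step 2 and dominated convergence, it gives (i). □

**Theorem 5.** *Fix $m_0$. As $r\to\infty$, uniformly over symmetric cones $K$ of rank $r$ with at most $m_0$ irreducible factors,*

$$p(K)=(4+o(1))\,r^2 .$$

*On these cones, the constants $r$ and $\exp(1)\,r$ in Theorem 2 are optimal up to a factor $1+o(1)$. This remains true for games with $a=b$. For irreducible $K$, Lyapunov transformations suffice.*

**Proof.** Any sequence of such cones with $r\to\infty$ has a subsequence satisfying the hypothesis of Lemma 4 for some $m\le m_0$. It is enough to prove the lower bounds along that subsequence.

By (i) and Plancherel's theorem, the normalized $f_r$ satisfy

$$\frac{\mu^2}{r^2\sigma^2}\to4\pi^2T^2\,\frac{\int g^2}{\int (g')^2}. \tag{11}$$

Let $\chi_\varepsilon\in C_c^\infty(-\frac12,\frac12)$ be even, with values in $[0,1]$, equal to $1$ for $|\xi|\le\frac12-\varepsilon$, and with $|\chi_\varepsilon'|\le C/\varepsilon$. Take $u=(\cos\pi\xi)^{1/m}\chi_\varepsilon$. Since $\cos\pi\xi=O(\varepsilon)$ where $\chi_\varepsilon'\neq0$, we have $g\to\cos\pi\xi$ in $H^1(-\frac12,\frac12)$ as $\varepsilon\to0$. Letting also $T\to1$, the limit in (11) tends to $4$. Theorem 1 gives the matching upper bound.

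Next take $u=\chi_\varepsilon$. By (i) and (ii),

$$\frac{Tf_r(T)}{r\int f_r}\to T\,\frac{(\int g)^2}{\int g^2},$$

which can be made arbitrarily close to $1$. This proves the optimality of Theorem 2(a). For part (b), note that

$$\sup_{s>0}\,s\int_0^\infty\exp(-st)f_r(t)\,dt\le\sup_{[0,T-\delta]}f_r+\frac{\int f_r}{\exp(1)(T-\delta)},$$

and use (iii) with $\delta$ small.

For fixed positive stable $L$, the quantity $s\|(L+sI)^{-1}\|$ is bounded on $s>0$. So all the ratios just considered change arbitrarily little when $x,y$ are moved slightly into $K^\circ$. Lemma 1(b) then gives $a=b$. For irreducible $K$, the transformation in Lemma 4 is $L_A$ with $A=\frac\gamma2I-S_1$, and the conjugations in Lemma 1 replace $A$ by a similar matrix. □

To attain the bound in terms of dimension, we need self-dual cones with a prescribed symmetry. We obtain them from the arithmetic-harmonic mean iteration for convex bodies; see [15].

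**Lemma 5.** *Let a compact group act orthogonally on $V=R\oplus V_0$, fixing the first summand pointwise. Suppose that $x=(1,z)$ satisfies $\langle Ux,x\rangle\ge0$ for every $U$ in the group. Then $x$ belongs to an invariant self-dual cone.*

**Proof.** For a convex body $C\subseteq V_0$ with $0$ in its interior, put

$$C^\sharp=\{q:\langle q,q'\rangle\ge-1\ \text{ for all }q'\in C\}.$$

This operation is an involution that reverses inclusions. The gauge of $C^\sharp$ at $q$ is the support function of $C$ at $-q$.

Let $C_0$ be the convex hull of the orbit of $z$ and a small ball about $0$. If the ball is small enough, then $C_0\subseteq D_0:=C_0^\sharp$. Define

$$D_{j+1}=\tfrac12(C_j+D_j),\qquad C_{j+1}=D_{j+1}^\sharp .$$

Assume that $C_j\subseteq D_j$. Then $D_{j+1}\subseteq D_j$, and hence $C_j\subseteq C_{j+1}$. Let $0\ne q\in C_{j+1}$ have gauges $\alpha,\beta$ relative to $C_j,D_j$. Its gauge relative to $C_{j+1}$ is $(\alpha+\beta)/2\le1$, so $(\alpha^{-1}+\beta^{-1})/2\ge1$. Since $\frac12(q/\alpha+q/\beta)\in D_{j+1}$, we get $q\in D_{j+1}$. By induction,

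$$C_j\subseteq C_{j+1}\subseteq D_{j+1}\subseteq D_j\qquad\text{for all }j .$$

Let $C$ be the closure of $\bigcup C_j$, and let $D=\bigcap D_j=C^\sharp$. Passing to the limit gives $D=\frac12(C+D)$. Comparing support functions, we get $C=D$. The cone generated by $\{1\}\times C$ is therefore self-dual. It is invariant and contains $x$. □

**Theorem 6.** *The supremum of $p(K)$ over self-dual cones of dimension $N$ is $(1+o(1))N^2$.*

**Proof.** The upper bound is in Theorem 4. For the lower bound, apply Lemma 4 to the real positive semidefinite matrices of order $r$. Then $m=1$, and $f_r(t)$ is a multiple of $\exp(-\gamma t)k_1(t-T)^2$. By (9),

$$k_1(\theta)^2=\sum_{|j|\le r-1}\beta_j\exp(2\pi ij\theta),\qquad \beta_j=\beta_{-j}\ge0,\quad \beta_0>0 .$$

Let $V\subseteq L^2(R/\mathbb Z)$ be the space of real trigonometric polynomials of degree at most $r-1$, and let $U_\theta$ be translation by $\theta$. The element

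$$x=\sum_j\sqrt{\beta_j/\beta_0}\,\exp(2\pi ij\,\cdot)$$

has constant term $1$, and $\langle U_\theta x,x\rangle=k_1(\theta)^2/\beta_0\ge0$. By Lemma 5, $x$ lies in a self-dual cone $K\subseteq V$ that is invariant under all $U_\theta$.

For $L=\gamma I-d/d\theta$ we have $\exp(-tL)=\exp(-\gamma t)U_t$. So $L$ is a positive stable **Z**-transformation on $K$, and $\langle\exp(-tL)x,U_Tx\rangle$ is a positive multiple of $f_r(t)$.

By (11) and the choices of $u$ and $T$ following it, we obtain cones of dimension $N=2r-1$ with $p(K)\ge(4-o(1))r^2=(1-o(1))N^2$. For even dimensions, use $K\times R_+$. □

## 7. Two applications

**Corollary 1.** *The infimum of $\sigma^2/\mu^2$ over matrix-exponential densities of order $N$ is $(1+o(1))/N^2$. Every sequence of densities attaining this rate converges in law, after centering and scaling to variance one, to (8).*

**Proof.** A lifetime density on a cone of dimension $N$ is matrix-exponential of order $N$. Now combine Theorems 4 and 6. □

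Up to its first tick, a $d$-level Markovian quantum clock is given by a density matrix $X$ and a completely positive, trace non-increasing semigroup $\exp(-tL)$ on the complex Hermitian matrices of order $d$; see [19]. The time of the tick satisfies $\Pr(\tau>t)=\operatorname{tr}\exp(-tL)X$. We assume that it is almost surely finite.

**Corollary 2.** *The first-tick accuracy $\mu^2/\sigma^2$ of such a clock is at most $(2d-1)^2$. Its supremum over all such clocks is $(4+o(1))d^2$.*

**Proof.** The density of $\tau$ is $\langle\exp(-tL)X,L^T(e)\rangle$, where $L^T(e)$ is positive semidefinite. Being an integrable exponential polynomial, it has finite moments. The semigroup is bounded, so $L+sI$ is positive stable for $s>0$. Apply Theorem 1 to $L+sI$ and let $s\downarrow0$.

For the lower bound, take the Lyapunov transformations of Theorem 5 and normalize them as in Lemma 1(a). The resulting semigroup is $X\mapsto\exp(-tA)X\exp(-tA^*)$ with $A+A^*$ positive definite. It is completely positive and trace non-increasing, and it has the required lifetime density. □

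## 8. Concluding remarks

We have determined the leading term of the concavity exponent for symmetric cones with boundedly many factors, and of its worst case over self-dual cones of a given dimension. Some restriction on the number of factors is necessary in Theorem 5, because $p(R^r_+)=r$. We have not determined the exponent between these two regimes, for example on products of many matrix cones of a fixed order.

Theorem 1 holds for every rank, while the sharp form of Theorem 4 is only asymptotic. This suggests the following.

- **Conjecture.** *Every matrix-exponential density of order $N$ satisfies $\mu\le N\sigma$. In particular, $p(K)\le(\dim K)^2$ for every self-dual cone $K$.*

As evidence, consider a density $\exp(-\gamma t)P(\omega t)$, where $P$ is a nonnegative trigonometric polynomial of degree $n-1$. It has order $N=2n-1$. By the Fejér–Riesz theorem, it is a lifetime density of a Lyapunov transformation on the complex Hermitian matrices of order $n$. Theorem 1 then gives $\mu\le N\sigma$.
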